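# A Short Proof of the Cycle Criterion for Cuts Dominating the Termwise Relaxation of a Bilinear Expression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bilinear expression with no square terms, defined on a full-dimensional bounded box. Misener, Smadbeck and Floudas proved that its termwise McCormick underestimator can be tightened by a cutting plane exactly when some cycle of its graph has an odd number of positive edges. We give a short, self-contained proof. Centre the box at the origin. If there is such a cycle, a constant function is a suitable cut. If there is none, the termwise underestimator is constant in the direction of a main diagonal, so the question passes to the facets and induction applies. The argument needs no balanced matrices, linear programming duality, half-integrality or decomposition of a point into vertices.

**Keywords:** bilinear functions, McCormick relaxation, convex envelope, cutting planes, signed graphs

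**AMS Subject Classification:** 90C26, 90C20, 90C57, 05C22

## 1. Introduction and Problem Definition

Global optimisation solvers commonly relax a bilinear expression one product at a time and then search for cuts. Misener, Smadbeck and Floudas [10, Theorem 3.10] showed that the signs of the coefficients determine whether this search can succeed. This paper gives a simpler proof of their theorem.

Let $Q$ be a real $d\times d$ matrix with zero diagonal. Put $q_{ij}=Q_{ij}+Q_{ji}$, and let $E$ be the set of unordered pairs $ij$ with $q_{ij}\neq0$. We study

$$
\psi(x)=x^TQx=\sum_{ij\in E}q_{ij}\,x_ix_j,\qquad x\in B=\prod_{i=1}^d\,[x_i^L,x_i^U]. \tag{1}
$$

The bounds are finite and satisfy $x_i^L<x_i^U$, as the scaling step in [10] also requires. Any fixed variable is substituted out beforehand.

The McCormick inequalities [9] for a pair $ij$ come from the four products

$$
a\cdot b\ge0,\qquad a\in\{x_i-x_i^L,\ x_i^U-x_i\},\quad b\in\{x_j-x_j^L,\ x_j^U-x_j\}, \tag{2}
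$$

by expanding and writing $w_{ij}$ for $x_ix_j$. The *termwise relaxation* $\psi^S(x)$ is the least value of $\sum_{ij\in E}q_{ij}w_{ij}$ that these inequalities allow at $x$. It is a convex underestimator of $\psi$. Hence $\psi^S\le\psi^C$, where the *convex envelope* $\psi^C$ is the largest convex underestimator of $\psi$ on $B$. A *dominant cut* is an affine function $h$ such that $h\le\psi$ on $B$ and $h(x)>\psi^S(x)$ for some $x\in B$.

Section 2 reviews earlier proofs and the ideas we borrow. Section 3 proves the criterion for a dominant cut to exist and derives two corollaries. Section 4 compares the proofs, and Section 5 concludes.

## 2. Literature Review

The original proof [10] rests on a theorem of Crama [4], by which $\psi^S=\psi^C$ on the unit cube exactly when an associated $\{0,\pm1\}$ matrix is balanced. It then relates the submatrices with two nonzeros per row and column to cycles.

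Boland, Dey, Kalinowski, Molinaro and Rigterink [3, Theorem 4] gave a different proof, stated for the convex and concave envelopes together. Following Luedtke, Namazifar and Linderoth [8], they reduce the question to half-integral points. They then use linear programming duality to express the envelopes at those points through maximum and minimum cuts.

A third route can be assembled from standard facts, and we regard it as known. When every cycle has an even number of positive edges, Harary's two-colouring [6] tells us which variables to complement so that all coefficients become negative. The expression is then submodular, and its envelope is the Lovász extension [7], which here equals the termwise relaxation (see [8, 12]). The level-set decomposition behind this step can also be written with the interval method of Zuckerberg, as developed by Gupte et al. [5].

Closest in spirit to our argument is the work of Weller, Rowland and Sontag [14] on binary graphical models. They perturb optimal solutions to prove that the local linear relaxation is tight under the same cycle condition. Moving a point until a variable reaches a bound is also the idea of pipage rounding [1].

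We borrow two further ingredients:

- The colouring in Equation (5) is Harary's [6]. The parity obstruction to it underlies the cycle inequalities of Barahona and Mahjoub [2] and Padberg [11].
- The centre of the box serves as a test point in [3]. Watanabe et al. [13] use it in the coordinates $[-1,1]^d$ for a related question on semidefinite relaxations.

Our contribution is to use the colouring as a direction in which $\psi^S$ is constant, and to combine this with induction over the facets. We have not seen the theorem proved in this way. None of the results above is assumed in what follows.

## 3. The Bilinear Expression as a Signed Graph

The graph of $\psi$ has nodes $1,\dots,d$ and edge set $E$. An edge $ij$ is *positive* or *negative* according to the sign $s_{ij}\in\{1,-1\}$ of $q_{ij}$.

**Definition 3.1:** A cycle, of length at least three, is *frustrated* if it has an odd number of positive edges.

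We may assume that $B=[-1,1]^d$. To see this, substitute $x_i=c_i+r_iy_i$, where $c_i$ is the midpoint and $r_i>0$ the half-width of the $i$th interval. The factors in (2) become $r_i(1\pm y_i)$. So, up to one common affine summand, $\psi$ and $\psi^S$ become the expression with coefficients $r_ir_jq_{ij}$ and its termwise relaxation. This changes neither the signed graph nor the existence of a dominant cut nor the difference $\psi^C-\psi^S$.

On $[-1,1]^d$, the McCormick inequalities read $|x_i+x_j|-1\le w_{ij}\le1-|x_i-x_j|$. Therefore

$$
\psi^S(x)=\sum_{ij\in E}|q_{ij}|\,\bigl(|x_i+s_{ij}x_j|-1\bigr). \tag{3}
$$

A term of (3) is exact when one of its variables is at a bound:

$$
|q_{ij}|\,\bigl(|x_i+s_{ij}x_j|-1\bigr)=q_{ij}\,x_ix_j\qquad\text{if }x_i=\pm1\text{ or }x_j=\pm1. \tag{4}
$$

**Illustration 3.2:** The triangle of $x_1x_2-x_1x_3+x_2x_3$ is not frustrated. Its relaxation

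$$|x_1+x_2|+|x_1-x_3|+|x_2+x_3|-3$$

is constant in the direction $(1,-1,1)$. The triangle of $x_1x_2+x_1x_3+x_2x_3$ is frustrated. Its three terms cannot all be negative, so it is at least $-2$ throughout the cube, whereas its relaxation equals $-3$ at the origin.

**Theorem 3.3 [10]:** *The bilinear expression (1) has a dominant cut if and only if its graph has a frustrated cycle. If there is no frustrated cycle, then $\psi^S=\psi^C$.*

**Proof:** $(\Leftarrow)$ Let $C$ be a frustrated cycle and let $x\in B$. If all the terms $q_{ij}x_ix_j$ along $C$ were negative, the coordinates of $x$ would change sign exactly across the positive edges of $C$. That would be an odd number of sign changes around a cycle, which is impossible. So some term along $C$ is nonnegative. Every term of $\psi$ is at least $-|q_{ij}|$, and hence

$$
\psi(x)\ \ge\ \min_{ij\in C}|q_{ij}|-\sum_{ij\in E}|q_{ij}|\ >\ \psi^S(0).
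$$

The constant in the middle is a dominant cut.

$(\Rightarrow)$ Suppose that no cycle is frustrated. We show by induction on $d$ that every convex function $h\le\psi$ on $B$ satisfies $h\le\psi^S$. This excludes dominant cuts and gives $\psi^C=\psi^S$. For $d=0$ we have $\psi=\psi^S=0$, so let $d\ge1$.

Consider a facet $x_k=\pm1$. By (4), the terms containing $x_k$ contribute the same linear function $\ell$ of the other variables to both $\psi$ and $\psi^S$. The remaining terms of $\psi$ form a bilinear expression in $d-1$ variables with no frustrated cycle. The induction hypothesis, applied to $h-\ell$, gives $h\le\psi^S$ on the facet.

Next choose $\sigma\in\{1,-1\}^d$ that changes sign exactly across the positive edges:

$$
\sigma_i+s_{ij}\sigma_j=0\qquad\text{for all }ij\in E. \tag{5}
$$

To obtain it, assign the signs along a spanning forest. Each remaining edge closes a cycle with an even number of positive edges, so it satisfies (5) as well.

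By (3) and (5), $\psi^S$ is constant on the line $\{x+t\sigma:t\in\mathbb R\}$ through any $x\in B$. This line meets $B$ in a segment, on which the convex function $h$ is largest at an endpoint $y$. Since $y$ lies on a facet,

$$
h(x)\le h(y)\le\psi^S(y)=\psi^S(x).\qquad\square
$$

The induction uses $h\le\psi$ only at the vertices of $B$. The theorem therefore holds unchanged if cuts and envelopes are defined from the vertex values alone, as in the pseudo-Boolean setting of [4].

We record two consequences. Corollary 3.4 is the two-sided statement of Boland et al. Corollary 3.5 shows that the best constant cut on the centred cube is as deep as any cut. The value it gives at the centre also follows from [3, Lemma 1].

**Corollary 3.4 [3]:** *For the expression (1), the projection of the McCormick relaxation onto $(x,z)$, where $z=\sum_{ij\in E} q_{ij}w_{ij}$, equals $\operatorname{conv}\{(x,\psi(x)):x\in B\}$ if and only if every cycle has an even number of positive edges and an even number of negative edges.*

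**Proof:** Above a point $x\in B$, the two sets are the intervals $[\psi^S(x),-(-\psi)^S(x)]$ and $[\psi^C(x),-(-\psi)^C(x)]$. Apply Theorem 3.3 to $\psi$ and to $-\psi$. $\square$

**Corollary 3.5:** *For the expression (1) on $B=[-1,1]^d$, the gap $\psi^C-\psi^S$ attains its maximum at the origin, where it equals $\min_B\psi+\sum_{ij\in E}|q_{ij}|$.*

**Proof:** Since $\psi$ is affine in each variable, it is minimised at a vertex $v$. Let $F$ be the set of edges with $q_{ij}v_iv_j>0$, and put $\varphi=\sum_{ij\in F}|q_{ij}|$. Then $\min_B\psi=\psi^S(0)+2\varphi$. This constant underestimates $\psi$, so the gap at the origin is at least $2\varphi$.

Let $\psi_0$ be $\psi$ with the terms in $F$ deleted. All terms of $\psi_0$ are negative at $v$, so the sign-change argument above shows that it has no frustrated cycle. The convex function $\psi^C-\varphi$ underestimates $\psi_0$. Theorem 3.3 and Equation (3) now give

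$$
\psi^C-\varphi\ \le\ \psi_0^S\ \le\ \psi^S+\varphi .
$$

Thus the gap is at most $2\varphi$ everywhere. $\square$

## 4. Comparison of the Proofs

The harder half of Theorem 3.3 is that $\psi^S=\psi^C$ when no cycle is frustrated. Table 1 lists what each route needs for this half once the box has been scaled.

**Table 1:** Ingredients of the exactness proofs

| Route | Combinatorial step | Remaining steps |
|---|---|---|
| Misener et al. [10] | Analysis of submatrices | Crama's theorem on balanced matrices |
| Boland et al. [3] | Two-colouring | Reduction to half-integral points; primal and dual solutions at those points |
| Submodularity [7, 12] | Two-colouring | Complementing variables; decomposing a point into level-set vertices; averaging each term over them |
| Perturbation [14] | Two-colouring | Perturbing a fractional optimum; passing from tightness for all linear objectives to equality of envelopes |
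| Section 3 | Two-colouring | Restricting to a facet; following one line on which $\psi^S$ is constant |

The submodular route is the shortest earlier one that we know. It constructs an optimal convex combination of vertices for each point, and so yields more than the theorem asks for. The proof in Section 3 omits that construction and compares each point with a single boundary point. It also avoids analysing fractional optima, because every absolute value in (3) stays constant along the line. Its only convexity input is that a convex function on a segment is largest at an endpoint.

## 5. Conclusion

We have reproved the criterion of Misener, Smadbeck and Floudas for every bilinear expression without square terms on a full-dimensional bounded box. Both directions come from asking whether all the terms can be negative at one point of the centred box. If they cannot, a constant cut improves the relaxation at the centre. If they can, the signs of that point give a direction in which the relaxation is constant, and exactness on the facets extends to the whole box.
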